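\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf Characterizing common-shock phase-type distributions through their leading terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which laws are common-shock discrete phase-type (CDPH), both for the bivariate class of Bladt, Cheung, Peralta and Woo and for an extension to any number of risks with nested shocks. A law is CDPH exactly when, for each ordering of the coordinates, its mass function is matrix-geometric in the spacings and has positive leading terms, along residue classes and after any of the spacings are fixed. No genericity assumption is needed. We then prove a continuous version, which extends O'Cinneide's characterization theorem to strictly positive vectors in the multivariate phase-type class of Assaf, Langberg, Savits and Shaked. As an application, both known inclusions between CDPH and its neighboring bivariate classes are strict, with exact thresholds in a one-parameter family. Finally, laws with overlapping shocks are characterized by the existence of a subdivision into cones on which the same conditions hold. Requiring real exponents in continuous time gives Kulkarni's distributions with triangular generator.
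\end{abstract}

\section{Introduction}

Phase-type distributions are defined through a hidden Markov chain, but in one dimension they can be recognized without finding that chain. By the theorem of \citet{OC90a}, a density with rational Laplace transform is phase-type (PH) if and only if it is strictly positive on $(0,\infty)$ and the transform has a unique pole of maximal real part. For discrete phase-type (DPH) distributions the corresponding criterion goes back to \citet{Berstel} and \citet{Soittola}; see \citet{Maier} for the connection. These results tell a modeler exactly which laws the Markovian assumption excludes.

Several constructions are available for dependent risks. The class MPH of \citet{ALSS} records the times at which one process enters several closed sets, and the larger class $\mathrm{MPH}^*$ of \citet{Kulkarni} records accumulated rewards. In the class mPH of \citet{Bladt23}, several processes share only their initial state. The last two have discrete versions, $\mathrm{MDPH}^*$ \citep{Navarro} and mDPH \citep{BY}. Some obstructions to membership are known. \citet{OC90b} showed that overlapping sums of independent PH variables need not be MPH. \citet{Peralta} found a necessary condition for $\mathrm{MPH}^*$ and deduced that, in three or more dimensions, having PH projections is not sufficient for that class.

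To describe claim counts exposed to a common shock, \citet{BCPW} introduced the bivariate \emph{common-shock discrete phase-type} (CDPH) class, in which two chains move together and then separate. They computed the joint probability mass function (pmf) and the probability generating function (pgf), proved that $\mathrm{mDPH}\subset\mathrm{CDPH}\subset\mathrm{MDPH}^*$ up to shifts, and left higher dimensions open. \citet{BPY} developed a continuous bivariate analogue, called CSPH. Both works start from the chain and derive the law. To our knowledge, the literature contains no converse for these classes, nor for mPH or MPH.

In this paper we prove such converses. In several variables an expansion can have many leading terms, none of which dominates another in every coordinate. We show that a Markovian representation exists precisely when all of them are positive. This type of condition has algebraic predecessors. \citet[Lemma 3.26]{DI} and \citet{Lopez}, the latter correcting \citet{Karhumaki}, characterized the polynomials computed by automata with natural-number weights by fixing variables and inspecting maximal monomials. We borrow that idea, and Proposition \ref{prop:disc} carries it over to real weights and arbitrary complex eigenvalues. Our continuous condition resembles the face-by-face condition of \citet{CPR} in P\'olya's theorem with zeros. The main difficulty in continuous time is that local positive decompositions cannot be glued by cutting the domain, because PH densities are analytic. We resolve it with a partition of unity by linear operators.

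Our contributions are the following. Theorem \ref{thm:main} characterizes CDPH, extended to any dimension through nested shocks, and identifies it with the discrete analogue of MPH. Theorem \ref{thm:cont} characterizes the strictly positive mPH and MPH vectors in any dimension, and reduces CSPH to the MPH criterion with one free rate parameter. Repeated and complex eigenvalues, periodicity and ties between coordinates are all allowed. Proposition \ref{prop:strict} shows that both inclusions of \citet{BCPW} are strict. Proposition \ref{prop:fan} treats overlapping shocks, where the criterion also asks for a suitable subdivision into cones.

Section \ref{sec:disc} deals with counts and Section \ref{sec:cont} with continuous risks. Section \ref{sec:overlap} removes the nesting assumption, and Section \ref{sec:concl} lists what remains open.

\section{CDPH distributions in any dimension}\label{sec:disc}

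After recalling the univariate theory, we define the class, prove its characterization and compare it with its neighbors. We write $\N=\{0,1,\dots\}$ and shift all counts so that they start at zero.

\subsection{Background on DPH}

We call $Z$ DPH if $Z+1$ is the termination time of a finite Markov chain, so that $\mathbb P(Z=n)=\bm\alpha\bm P^n(\bm 1-\bm P\bm 1)$ for $n\in\N$. Let $\cR$ be the space of sequences $g(n)=\bm\alpha\bm A^n\bm\beta$ with real parameters, or equivalently with rational generating function. Let $\cP$ be the cone of those admitting non-negative parameters. Both are closed under sums, pointwise products and shifts, and $\cP$ contains all eventually periodic non-negative sequences.

A non-zero summable $g\in\cP$ is a multiple of a DPH pmf. Indeed, delete the indices that lie on no path from the support of $\bm\alpha$ to that of $\bm\beta$. Then $\bm h=\sum_n\bm A^n\bm\beta$ is finite and positive, and with $\bm H=\operatorname{diag}(\bm h)$ and $\bm P=\bm H^{-1}\bm A\bm H$,
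\begin{equation}\label{eq:scale}
g(n)=(\bm\alpha\bm H)\bm P^n(\bm 1-\bm P\bm 1),\qquad \bm P\bm1\le\bm1,\qquad \bm P^n\bm1\to\bm0 .
\end{equation}

We write $\cR_d$ and $\cP_d$ for the sets of finite sums of products $g_1(n_1)\cdots g_d(n_d)$ with factors in $\cR$ and $\cP$, respectively, and put $\cP_0=[0,\infty)$. Members of $\cR_d$ are called \emph{matrix-geometric}. By \eqref{eq:scale}, the pmf's in $\cP_d$ are the finite mixtures of laws with independent DPH coordinates. This is the class mDPH, with each coordinate allowed its own transition matrix.

For large $n$, each $g\in\cR$ is a unique linear combination of sequences $n^k\lambda^n$ with $\lambda\in\mathbb C\setminus\{0\}$. We call the $\lambda$ that occur its \emph{bases}. We use the following result; see \citet[Chapter 8]{BR}.

\begin{theorem}[Berstel, Soittola]\label{thm:BS}
A non-negative $g\in\cR$ lies in $\cP$ if and only if there is $p\ge1$ such that each sequence $n\mapsto g(a+pn)$, $0\le a<p$, is eventually zero or has a unique base of maximal modulus.
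\end{theorem}

If $p$ has this property, then so do its multiples.

\subsection{Definition and joint probability of CDPH}\label{sec:def}

A family $\mathcal T$ of non-empty subsets of $\{1,\dots,d\}$ is \emph{nested} if any two members are disjoint or comparable by inclusion. We say that $\bm N=(N_1,\dots,N_d)$ is CDPH if its law is a finite mixture of laws of vectors
\begin{equation}\label{eq:def}
\sum_{A\in\mathcal T}Z_A\bm 1_A ,
\end{equation}
where $\mathcal T$ is nested, the $Z_A$ are independent DPH variables and $\bm1_A$ is the indicator vector of $A$. One may think of a group of risks that splits repeatedly, with $Z_A$ counting the shocks received while the risks in $A$ move together.

For $d=2$ this is the original class. In \citet{BCPW}, two chains follow $(\bm\alpha,\bm P)$ together until a time $\tau_{1,2}$, pass through $\bm U$ to a second set of states, and then follow $\bm Q_1$ and $\bm Q_2$ independently until they terminate at $\tau_1$ and $\tau_2$. By their Proposition 2.1, the pmf of $(\tau_{1,2}-1,\tau_1-\tau_{1,2}-1,\tau_2-\tau_{1,2}-1)$ is
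\[
\sum_j(\bm\alpha\bm P^{z_0}\bm U)_j(\bm Q_1^{z_1}\bm q_1)_j(\bm Q_2^{z_2}\bm q_2)_j,\qquad \bm q_i=\bm1-\bm Q_i\bm1 .
\]
This lies in $\cP_3$, so $(\tau_1-2,\tau_2-2)$ is a mixture of vectors \eqref{eq:def}. Conversely, if $Z_{\{1,2\}}$ and $Z_{\{i\}}$ have parameters $(\bm\alpha,\bm P)$ and $(\bm\alpha_i,\bm T_i)$, take $\bm U=(\bm1-\bm P\bm1)(\bm\alpha_1\otimes\bm\alpha_2)$, $\bm Q_1=\bm T_1\otimes\bm I$ and $\bm Q_2=\bm I\otimes\bm T_2$. Block-diagonal parameters give the mixtures.

For any $\bm N$ with pmf $f$ on $\N^d$ and any permutation $\sigma$, define the \emph{spacing function}
\[
f_\sigma(s_1,\dots,s_d):=\mathbb P\bigl(N_{\sigma(j)}=s_1+\dots+s_j,\ j=1,\dots,d\bigr),\qquad \bm s\in\N^d .
\]
For $d=2$ the two spacing functions are $f(s,s+k)$ and $f(s+k,s)$.

Call $\bm N$ an \emph{entrance vector} if it is distributed as $(\min\{t\ge0:J(t)\in\Gamma_i\})_{i\le d}$, where $J$ is a finite Markov chain that almost surely enters each set $\Gamma_i$ and cannot leave it. This is the construction of \citet{ALSS} in discrete time, and the next proof adapts their closure arguments.

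\begin{proposition}\label{prop:pmf}
Every CDPH vector is an entrance vector. For every entrance vector there are a probability vector $\bm\gamma$, a stochastic matrix $\bm K$ and diagonal $0$--$1$ matrices $\bm D_i$ such that, for all $\sigma$,
\begin{equation}\label{eq:pmf}
f_\sigma(\bm s)=\bm\gamma\bm K^{s_1}\bm D_{\sigma(1)}\bm K^{s_2}\bm D_{\sigma(2)}\cdots\bm K^{s_d}\bm D_{\sigma(d)}\bm1 .
\end{equation}
\end{proposition}

\begin{proof}
The zero vector is an entrance vector. Entrance vectors are closed under finite mixtures, by taking disjoint state spaces, and under juxtaposition of independent vectors, by taking the product chain. They are also closed under adding $Z\bm1$ for an independent DPH variable $Z$: first run the chain of $Z$, with its initial step omitted, on new states outside all the $\Gamma_i$.

In \eqref{eq:def}, we may adjoin the singletons and the full set to $\mathcal T$, with $Z_A=0$ for the new members. For $d\ge2$, the maximal proper members then partition $\{1,\dots,d\}$. The first claim follows by induction on $d$.

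For the second, let $J(-1)$ be an extra state outside all the $\Gamma_i$, and let $(\bm\gamma,\bm K)$ be the parameters of the chain of pairs $(J(t-1),J(t))$, $t\ge0$. Let $\bm D_i$ indicate the pairs $(x,y)$ with $x\notin\Gamma_i$ and $y\in\Gamma_i$. Since $\Gamma_i$ cannot be left, $N_i=t$ exactly when the pair at time $t$ is of this kind. The Markov property gives \eqref{eq:pmf}.
\end{proof}

\subsection{Leading terms}

The following terminology serves in both discrete and continuous time. Suppose that each variable has a partially ordered family of functions, called \emph{monomials}, and that certain real ones are designated \emph{positive}. Products $m=m_1(x_1)\cdots m_d(x_d)$ are ordered coordinatewise. A \emph{term} of an expansion $\sum c_mm$ is a summand with $c_m\neq0$. It is
\begin{itemize}
\item \emph{leading} if no term has a strictly larger monomial;
\item \emph{greatest} if every other term has a strictly smaller monomial;
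\item \emph{positive} if $c_m>0$ and all the $m_i$ are positive.
\end{itemize}

\begin{lemma}\label{lem:nec}
Suppose that $F=\sum_{r=1}^R\prod_i g_{r,i}(x_i)$, where the expansion of each $g_{r,i}$ is zero or has a positive greatest term. Then every leading term of $F$ is positive.
\end{lemma}

\begin{proof}
Discard the products with zero expansion. Each remaining product has a positive greatest term, with monomial $M^{(r)}$, say. Let $M$ be maximal among the $M^{(r)}$. If $M$ occurs in the $r$-th product, then $M\preceq M^{(r)}$, so $M=M^{(r)}$. Hence the coefficient of $M$ in $F$ is a non-empty sum of positive numbers. Every monomial of $F$ lies at or below such an $M$, so there are no other leading terms.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $F$ be a real-valued finite linear combination of monomials whose leading terms are positive. Then $F$ is a finite sum of positive multiples of products $\prod_i g_i(x_i)$, where each $g_i$ equals $M_i$ or $M_i+\re(z_im_i)$, with $M_i$ positive, $m_i\prec M_i$ and $z_i\in\mathbb C$.
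\end{lemma}

\begin{proof}
The function $F$ is the sum of its leading terms and of the real parts of its other terms. Assign each of the latter to a leading term above it, and divide each leading coefficient into positive shares accordingly. It remains to treat $M+\re(cm)$ with $M$ positive and $m\prec M$.

Factor out the coordinates with $m_i=M_i$, and let $I\neq\emptyset$ contain the others. Splitting each $m_i$ into real and imaginary parts writes $\re(c\prod_{I}m_i)$ as a finite sum of products $\prod_Ih_i$ with $h_i=\re(z_im_i)$. We divide the coefficient of $M$ once more and apply
\[
\prod_{i\in I}M_i+\prod_{i\in I}h_i
=2^{1-|I|}\sum_{\substack{\bm\epsilon\in\{-1,1\}^I\\ \prod_i\epsilon_i=1}}\ \prod_{i\in I}(M_i+\epsilon_ih_i).
\]
This identity holds because the sum of $\prod_{i\in S}\epsilon_i$ over these $\bm\epsilon$ vanishes unless $S=\emptyset$ or $S=I$.
\end{proof}

\subsection{Characterization of CDPH}

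In discrete time the monomials are $n^k\lambda^n$. They are positive when $\lambda>0$, and are ordered by
\[
n^k\lambda^n\prec n^l\mu^n\quad\Longleftrightarrow\quad |\lambda|<|\mu|,\ \text{ or }\ \lambda=\mu\text{ and }k<l .
\]
Distinct bases of equal modulus are thus incomparable. A non-negative sequence in $\cR$ has a unique base of maximal modulus if and only if it has a positive greatest term.

Every $F\in\cR_d$ has a unique expansion valid when all variables are large. A \emph{section} of $F$ is obtained by fixing the values of some variables, possibly none or all. Consider the following condition.
\begin{itemize}
\item[\bf(D)] For every section $G$ of $F$ there is $p\ge1$ such that, for every vector $\bm a$ with entries in $\{0,\dots,p-1\}$, all leading terms of $\bm n\mapsto G(\bm a+p\bm n)$ are positive.
\end{itemize}
When all variables are fixed, this just says that $F\ge0$.

\begin{proposition}\label{prop:disc}
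A function $F\in\cR_d$ belongs to $\cP_d$ if and only if it satisfies {\rm(D)}.
\end{proposition}

\begin{proof}
If $F\in\cP_d$, every section is a sum of products of members of $\cP$. Choose one $p$ in Theorem \ref{thm:BS} for all the factors and apply Lemma \ref{lem:nec}.

For the converse we use induction on $d$, the case $d=0$ being trivial. Take the $p$ that (D) provides for $F$ itself. By Lemma \ref{lem:suff}, there is $L$ such that, on $\{\min_in_i\ge L\}$, each $F(\bm a+p\bm n)$ is a sum of products $\prod_ig_i(n_i)$ of sequences in $\cR$ with positive greatest terms. Increase $L$ so that all these sequences are positive from $L$ onwards. The sequence equal to $g_i(n)$ at $a_i+pn$ for $n\ge L$, and to zero elsewhere, lies in $\cP$ by Theorem \ref{thm:BS}. Summing over $\bm a$ shows that the first summand in
\[
F=F\,1_{\{\min_in_i\ge pL\}}+\sum_{i=1}^d\sum_{b<pL}F|_{n_i=b}\;1_{\{n_i=b\}}\prod_{j<i}1_{\{n_j\ge pL\}}
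\]
lies in $\cP_d$. The sections $F|_{n_i=b}$ satisfy (D), so they lie in $\cP_{d-1}$. Hence the other summands lie in $\cP_d$ too.
\end{proof}

\begin{theorem}\label{thm:main}
For a random vector $\bm N$ with pmf $f$ on $\N^d$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\bm N$ is CDPH.
\item[\rm(ii)] $\bm N$ is an entrance vector.
\item[\rm(iii)] Every $f_\sigma$ belongs to $\cP_d$.
\item[\rm(iv)] Every $f_\sigma$ is matrix-geometric and satisfies {\rm(D)}.
\end{enumerate}
For $d=2$, both spacing functions are matrix-geometric if and only if
\begin{equation}\label{eq:pgf}
\mathbb E\bigl(x^{N_1}y^{N_2}\bigr)=\frac{H(x,y)}{A(xy)B(x)C(y)}
\end{equation}
for real polynomials $H,A,B,C$ with $A(0)B(0)C(0)\neq0$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:pmf} gives (i)$\Rightarrow$(ii). Expanding \eqref{eq:pmf} over the intermediate indices gives (ii)$\Rightarrow$(iii), and Proposition \ref{prop:disc} gives (iii)$\Leftrightarrow$(iv).

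Assume (iii). Partition $\N^d$ according to the permutation $\sigma$ that sorts the coordinates, with ties listed by increasing index. In terms of spacings, the piece of $\sigma$ is given by $s_j\ge1$ for all $j\ge2$ with $\sigma(j-1)>\sigma(j)$. The product of $f_\sigma$ with the indicator of this set is a summable member of $\cP_d$. Each factor of each of its non-zero products is therefore summable, and is a multiple of a DPH pmf by \eqref{eq:scale}. Thus $f$ is a finite mixture of laws of
\begin{equation}\label{eq:chain}
\sum_{j=1}^dZ_j\bm1_{\{\sigma(j),\dots,\sigma(d)\}}
\end{equation}
with independent DPH variables $Z_j$. This proves (i).

Let $d=2$, and denote generating functions by hats. If both spacing functions lie in $\cR_2$, the same partition writes the pgf as a sum of products $\hat a(xy)\hat b(x)$ and $\hat a(xy)\hat c(y)$ with $a,b,c\in\cR$. This gives \eqref{eq:pgf}. Conversely, \eqref{eq:pgf} is a finite sum of products $\hat a(xy)\hat b(x)\hat c(y)$. The coefficient of $x^sy^{s+k}$ in such a product is $\sum_{t\le s}a(s-t)b(t)c(t+k)$. It lies in $\cR_2$, because $(t,k)\mapsto c(t+k)$ does and $\cR$ is closed under pointwise products and convolutions. The other spacing function is handled symmetrically.
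\end{proof}

\begin{remark}
By \eqref{eq:chain}, every CDPH law has a representation in which the shock common to all risks equals $\min_iN_i$. This holds even for independent coordinates. The distribution of a fitted common shock is therefore a feature of the chosen representation, and is in general not determined by the joint law.
\end{remark}

For real eigenvalues, (D) says only that the spacings can be made independent by a finite latent variable. The Markovian structure then follows automatically.

\begin{corollary}
Suppose that every $f_\sigma$ is matrix-geometric, with matrices having only real eigenvalues. Then $\bm N$ is CDPH if and only if every $f_\sigma$ is a finite sum of products of arbitrary non-negative sequences.
\end{corollary}

\begin{proof}
Only sufficiency needs proof, and we verify (D) with $p=2$. For a section $G$ of $f_\sigma$, the function $G'(\bm n)=G(\bm a+2\bm n)$ has positive bases and is a finite sum of products of non-negative sequences.

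Identify real sequences that agree on a set in a fixed non-principal ultrafilter on $\N$. The quotient is an ordered field containing $\R$. Write $x\ll y$ if $x/y$ is infinitesimal; on positive monomials this agrees with $\prec$. Let $W$ be the finite-dimensional real span of the univariate monomials and the non-negative factors of $G'$. Extend these monomials to a maximal family of positive elements of $W$ that is totally ordered by $\ll$.

Such a family is linearly independent. It also spans $W$: by maximality, each non-zero $x\in W$ has a finite, non-infinitesimal ratio to some member $y$, so $x-cy\ll y$ for some real $c$, and we may iterate. In this basis, each non-negative sequence in $W$ is zero or has a positive greatest term. Passing to the quotient in each variable kills finitely supported factors, so the expansion of $G'$ in this basis is its usual one. Lemma \ref{lem:nec} completes the proof.
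\end{proof}

\subsection{Relationships with other bivariate DPH distributions}

We can now sharpen Proposition 2.5 of \citet{BCPW}. For $\theta\le4$, the expression
\[
f_\theta(m,n)=C_\theta\,2^{-m-n}\bigl(1+m^2-\theta mn+4n^2\bigr)
=C_\theta\,2^{-m-n}\bigl(1+(m-2n)^2+(4-\theta)mn\bigr)
\]
is a strictly positive pmf on $\N^2$ for a suitable constant $C_\theta$.

\begin{proposition}\label{prop:strict}
The law $f_\theta$ is $\mathrm{MDPH}^*$ for every $\theta\le4$. It is CDPH if and only if $\theta\le2$, and mDPH if and only if $\theta\le0$. In particular,
\[
\mathrm{mDPH}\subsetneq\mathrm{CDPH}\subsetneq\mathrm{MDPH}^* .
\]
\end{proposition}

\begin{proof}
Consider a quadratic polynomial in $(s,k)$ multiplied by $\lambda^s\mu^k$, with $\lambda,\mu>0$. If all coefficients are non-negative, it lies in $\cP_2$. If the coefficient of $sk$ is negative, then there is a negative leading term on every residue class, and it does not. This settles mDPH. It also settles CDPH, since
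\begin{align*}
f_\theta(s,s+k)&=C_\theta4^{-s}2^{-k}\bigl(1+(5-\theta)s^2+(8-\theta)sk+4k^2\bigr),\\
f_\theta(s+k,s)&=C_\theta4^{-s}2^{-k}\bigl(1+(5-\theta)s^2+(2-\theta)sk+k^2\bigr).
\end{align*}

Next, cut the quadrant along $(1,0),(2,1),(1,1),(0,1)$. The lattice points between consecutive vectors $\bm u,\bm v$ are $s\bm u+k\bm v$ with $s,k\in\N$. There $m-2n$ has constant sign, so $f_\theta(s\bm u+k\bm v)$ has non-negative coefficients and lies in $\cP_2$. Removing the overlaps as in the proof of Theorem \ref{thm:main}, we see that $f_\theta$ is a mixture of laws of $Z\bm u+Z'\bm v$ with independent DPH variables $Z,Z'$. Running their chains in succession, with rewards $\bm u$ and $\bm v$ at all but their initial steps, gives an $\mathrm{MDPH}^*$ representation. An extra initial state supplies the shift used by \citet{BCPW}.
\end{proof}

For $2<\theta\le4$, the pgf has the form \eqref{eq:pgf}, every non-negative integer combination of the coordinates is DPH, and the restriction of $f_\theta$ to every infinite arithmetic progression in $\N^2$ lies in $\cP$. These univariate tests therefore cannot replace (D).

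\section{Continuous common-shock distributions}\label{sec:cont}

The proof of Proposition \ref{prop:disc} separated the tail from the rest of the domain by indicator functions. In this section we find a substitute for that step.

\subsection{Background on PH and local expansions}

Let $\cR^c$ be the space of real exponential polynomials $g(t)=\bm\alpha e^{\bm Tt}\bm\beta$. Let $\cP^c$ contain those for which $\bm\alpha$, $\bm\beta$ and the off-diagonal entries of $\bm T$ can be taken non-negative. It is closed under sums and products. Define $\cR^c_d$ and $\cP^c_d$ as finite sums of products, as before. The scaling in \eqref{eq:scale}, with $\bm h=\int_0^\infty e^{\bm Tt}\bm\beta\,dt$, shows that a non-zero integrable member of $\cP^c$ is a multiple of a PH density.

We expand functions at every point $\xi\in[0,\infty]$. At a finite $\xi$ we use the Taylor monomials $(t-\xi)^k$, lower powers being larger. At $\xi=\infty$ we use $t^ke^{\lambda t}$, call $\lambda$ the \emph{exponent}, and set
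\[
t^ke^{\lambda t}\prec t^le^{\mu t}\quad\Longleftrightarrow\quad\re\lambda<\re\mu,\ \text{ or }\ \lambda=\mu\text{ and }k<l .
\]
A monomial is positive if it is strictly positive on $(0,\infty)$. Each $F\in\cR_d^c$ thus has an expansion at every point of $[0,\infty]^d$, and our condition reads as follows.
\begin{itemize}
\item[\bf(C)] At every point of $[0,\infty]^d$, all leading terms of $F$ are positive.
\end{itemize}
This amounts to one test for each of the $3^d$ faces of the cube. One expands in the variables placed at $0$ or $\infty$. Each maximal monomial must be positive, and its coefficient must be strictly positive when the remaining variables lie in $(0,\infty)$.

\begin{theorem}[\citealp{OC90a,OC91}]\label{thm:OC}
A probability density in $\cR^c$ is PH if and only if it is strictly positive on $(0,\infty)$ and has a unique exponent of maximal real part. A PH density with only real exponents has a representation with triangular subintensity matrix.
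\end{theorem}

Call $g\in\cR^c$ \emph{strongly positive} at $\xi$ if its expansion there has a positive greatest term. Such points form an open subset of $[0,\infty]$. Applying Theorem \ref{thm:OC} to $e^{-Kt}g(t)$ for large $K$, we see that the following are equivalent for non-zero $g$: it lies in $\cP^c$; it is strongly positive on $[0,\infty]$; it is positive on $(0,\infty)$ and strongly positive at $\infty$.

\subsection{A partition of unity}

Identify $[0,\infty]$ with $[0,1]$ through $u=e^{-t}$. The next lemma turns local positivity into global positivity. It uses Bernstein polynomials as approximate cut-offs and adds a correction that dominates their tails.

\begin{lemma}\label{lem:pou}
Let $B_1,\dots,B_q$ be closed intervals of positive length covering $[0,1]$. For each $a$, let $\mathcal G_a\subset\cR^c$ be a finite set of functions that are strongly positive on $B_a$. Then there are linear operators $L_a:\cR^c\to\cR^c$ such that
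\[
L_1+\dots+L_q=\mathrm{id},\qquad L_ag\in\cP^c\quad\text{for all }g\in\mathcal G_a .
\]
They preserve the property of having only real exponents.
\end{lemma}

\begin{proof}
\emph{Choice of constants.} Take $0<\delta<1$ such that, for every $a$, the members of $\mathcal G_a$ are strongly positive on $W_a=\{u\in[0,1]:\operatorname{dist}(u,B_a)\le\delta\}$. Pick $t_a\in(0,\infty)$ with $e^{-t_a}\in B_a$, and put $\ell(g)=\sum_bg(t_b)$. Let $K\ge1$ be an integer that exceeds, for every $g\in\bigcup_a\mathcal G_a$, its order of vanishing at $t=0$ and $|\re\lambda|$ for all its exponents $\lambda$.

Put $w=u(1-u)$. For $g\in\mathcal G_a$, the ratio $w^K/g$ is continuous on $W_a\cap(0,1)$ and tends to zero at whichever of $0$ and $1$ belong to $W_a$. It is therefore bounded. Hence we can fix $\varepsilon>0$ such that, with
\[
\eta=\varepsilon w^K,\qquad \tilde g=g-\ell(g)\eta,
\]
we have $\tilde g>0$ on $W_a\cap(0,1)$ for all $a$ and all $g\in\mathcal G_a$. If $0\in W_a$, then $\tilde g$ has the same greatest term at $t=\infty$ as $g$. In all cases the exponents of $\tilde g$ have real part below $K$, so $u^K\tilde g$ is bounded.

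\emph{The operators.} For $n\ge1$, partition $\{0,\dots,n\}$ into sets $S_a$ such that $j/n\in B_a$ for $j\in S_a$. For all $g\in\cR^c$ define
\[
\phi_a=\sum_{j\in S_a}\binom nju^j(1-u)^{n-j},\qquad L_ag=\phi_a\,\bigl(g-\ell(g)\eta\bigr)+g(t_a)\eta .
\]
These operators are linear and preserve real exponents. They sum to the identity because $\sum_a\phi_a=1$.

\emph{A tail bound.} Let $R=2K$ and $n\delta>R$. We claim that
\begin{equation}\label{eq:tail}
\phi_a\le\rho_nw^{R}\ \text{ outside }W_a,\qquad\text{where }\rho_n=(n/\delta)^Re^{-2(n\delta-R)^2/n}\to0 .
\end{equation}
By the symmetry $u\leftrightarrow1-u$, we may assume $u<\min B_a-\delta$. Then $1-u>\delta$, and $j>nu+n\delta$ for $j\in S_a$. Using $\binom nj\le n^R\binom{n-R}{j-R}$ and Hoeffding's inequality, we get
\[
\phi_a\le(nu)^R\,\mathbb P\bigl(\mathrm{Bin}(n-R,u)\ge nu+n\delta-R\bigr)\le(nu)^Re^{-2(n\delta-R)^2/n},
\]
and $u\le w/\delta$ gives \eqref{eq:tail}.

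\emph{Positivity.} Let $g\in\mathcal G_a$, so that $g(t_a)>0$. On $W_a\cap(0,1)$ we have $L_ag\ge g(t_a)\eta>0$. On $(0,1)\setminus W_a$, \eqref{eq:tail} gives $|\phi_a\tilde g|\le\rho_nw^K\sup|u^K\tilde g|<g(t_a)\eta$ for large $n$. One $n$ serves for the finitely many pairs $(a,g)$. Thus $L_ag>0$ for $0<t<\infty$.

It remains to examine $t=\infty$, where $\eta$ has greatest term $\varepsilon e^{-Kt}$. Suppose that $0\in W_a$. The polynomial $\phi_a$ is zero or has a positive lowest coefficient, so $\phi_a\tilde g$ is zero or has a positive greatest term. Since the positive monomials are totally ordered, $L_ag$ has a positive greatest term. If $0\notin W_a$, then $u^{2K}$ divides $\phi_a$. All exponents of $\phi_a\tilde g$ then have real part below $-K$, and the greatest term of $L_ag$ is $\varepsilon g(t_a)e^{-Kt}$. In both cases $L_ag\in\cP^c$.
\end{proof}

\begin{proposition}\label{prop:cont}
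A function $F\in\cR^c_d$ belongs to $\cP^c_d$ if and only if it satisfies {\rm(C)}. If in addition its exponents are real, the factors in $\cP^c$ can be chosen with real exponents.
\end{proposition}

\begin{proof}
Necessity follows from Lemma \ref{lem:nec}, since non-zero members of $\cP^c$ are strongly positive everywhere.

Assume (C) and $F\ne0$. Choose a real polynomial $\chi$, whose roots are exponents of $F$, such that $F\in V^{\otimes d}$ for the solution space $V$ of $\chi(d/dt)g=0$. Let $r=\deg\chi$, and fix $\bm\xi\in[0,\infty]^d$. If $\xi_i$ is finite, then $V$ has a basis
\[
b_k(t)=(t-\xi_i)^k+O\bigl((t-\xi_i)^r\bigr),\qquad 0\le k<r .
\]
Order these functions, and call them positive, in the same way as $(t-\xi_i)^k$. If $\xi_i=\infty$, keep the usual monomials.

The resulting finite expansion of $F$ has the same coefficients as the expansion at $\bm\xi$ truncated to Taylor powers below $r$. Any monomial above a retained one is also retained. So the leading terms of the finite expansion come from leading terms at $\bm\xi$, and are positive. By Lemma \ref{lem:suff}, $F$ is a finite sum of products whose $i$-th factors are strongly positive at $\xi_i$. By openness, the same decomposition has this property throughout an open box around $\bm\xi$.

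Finitely many of these boxes cover the cube, which we view as $[0,1]^d$. By the Lebesgue number lemma, there is $q$ such that every product $B_{a_1}\times\dots\times B_{a_d}$ of intervals $B_a=[(a-1)/q,a/q]$ lies in one of them. Let $\mathcal G_a$ consist of those factors, from the finitely many decompositions, that are strongly positive on $B_a$. Lemma \ref{lem:pou} gives
\[
F=\sum_{a_1,\dots,a_d}(L_{a_1}\otimes\dots\otimes L_{a_d})F .
\]
By linearity, each summand may be computed from any decomposition of $F$. We use the one whose box contains $B_{a_1}\times\dots\times B_{a_d}$, and obtain a sum of products of members of $\cP^c$. If the exponents of $F$ are real, no step introduces other ones.
\end{proof}

\subsection{Characterization of mPH, MPH and CSPH}

The class mPH consists of the finite mixtures of laws with independent PH coordinates. The class MPH consists of the entrance vectors of finite Markov jump processes. Finally, $(X_1,X_2)$ is CSPH with scaling factors $a_1,a_2>0$ exactly when $(X_1/a_1,X_2/a_2)$ is a finite mixture of vectors
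\begin{equation}\label{eq:csph}
(Z_0+Z_1,\ Z_0+Z_2)
\end{equation}
with independent PH variables on $(0,\infty)$. One direction is \citet[Section 4.1]{BPY}, and the other is the Kronecker construction of Section \ref{sec:def}.

Let $\bm X$ take values in $(0,\infty)^d$, and let $\pi=(A_1,\dots,A_r)$ be an ordered partition of $\{1,\dots,d\}$. Consider the event that $X_i=Y_j$ for all $i\in A_j$ and all $j$, for some $Y_1<\dots<Y_r$. We denote by $\mu_\pi$ the defective law of $(Y_1,Y_2-Y_1,\dots,Y_r-Y_{r-1})$ on this event.

\begin{theorem}\label{thm:cont}
Let $\bm X$ be a random vector with values in $(0,\infty)^d$.
\begin{enumerate}
\item[\rm(a)] $\bm X$ is mPH if and only if it has a density in $\cR_d^c$ satisfying {\rm(C)}.
\item[\rm(b)] $\bm X$ is MPH if and only if, for every ordered partition $\pi$, the measure $\mu_\pi$ has a density in $\cR_r^c$ satisfying {\rm(C)}, where $r$ is the number of blocks. The zero density is allowed.
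\item[\rm(c)] For $d=2$, $\bm X$ is CSPH with scaling factors $a_1,a_2$ if and only if, for some $\Lambda>0$,
\[
(1+\theta_1/\Lambda)(1+\theta_2/\Lambda)\,\mathbb E\bigl(e^{-\theta_1X_1/a_1-\theta_2X_2/a_2}\bigr)
\]
is the Laplace transform of a law on $(0,\infty)^2$ that meets the condition in {\rm(b)}.
\end{enumerate}
\end{theorem}

\begin{proof}
The densities in $\cP_d^c$ are the mPH densities, so (a) follows from Proposition \ref{prop:cont}.

For (b), let $\bm X$ be MPH. Let $\mathcal E_j$, $0\le j\le r$, be the set of states that lie in $\Gamma_i$ exactly for $i\in A_1\cup\dots\cup A_j$. The event defining $\mu_\pi$ is that the process starts in $\mathcal E_0$ and jumps successively into $\mathcal E_1,\dots,\mathcal E_r$. Write $\bm T_{j,k}$ for the blocks of the generator and $\bm\alpha_0$ for the initial vector restricted to $\mathcal E_0$. Then $\mu_\pi$ is zero or has density
\[
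\bm\alpha_0e^{\bm T_{0,0}s_1}\bm T_{0,1}e^{\bm T_{1,1}s_2}\bm T_{1,2}\cdots e^{\bm T_{r-1,r-1}s_r}\bm T_{r-1,r}\bm1 .
\]
This lies in $\cP_r^c$ and so satisfies (C).

Conversely, by Proposition \ref{prop:cont}, $\bm X$ is a finite mixture of vectors that have a fixed $\pi$ and independent PH spacings. For each of them, run the $r$ processes in succession. Place the states of the $j$-th process in $\Gamma_i$ for $i\in A_1\cup\dots\cup A_{j-1}$, and the final absorbing state in every $\Gamma_i$. Mixing these constructions gives an MPH representation.

For (c), we may take $a_1=a_2=1$. By (b), the condition says that $\bm X$ is distributed as $\bm X'+(E_1,E_2)$, where $\bm X'$ is a strictly positive MPH vector and $E_1,E_2$ are exponential with rate $\Lambda$, all independent. The previous paragraph shows that $\bm X'$ is a mixture of vectors $(Z_0,Z_0)$, $(Z_0+Z_1,Z_0)$ and $(Z_0,Z_0+Z_2)$. Adding $(E_1,E_2)$ puts each in the form \eqref{eq:csph}.

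Conversely, let $\bm X$ be CSPH, and let $\Lambda$ exceed the total jump rate of every state involved. By uniformization, a $\mathrm{PH}(\bm\alpha,\bm T)$ variable $Z_i$ is distributed as $E_i+Z_i'$. Here $Z_i'$ is independent of $E_i$ and is $\mathrm{PH}(\bm\alpha(\bm I+\bm T/\Lambda),\bm T)$, possibly with an atom at zero. The vector $(Z_0+Z_1',Z_0+Z_2')$ is strictly positive, and it is MPH by the construction in Proposition \ref{prop:pmf}.
\end{proof}

\begin{remark}
The points of the cube that mix $0$ and $\infty$ matter. The density proportional to $e^{-x-y}(1+(xy-1)^2)$ is strictly positive on $[0,\infty)^2$ and has a positive greatest term at $(\infty,\infty)$. In the spacings $x=s$, $y=s+k$, however, it has the leading term $-2ske^{-k}$ at $(s,k)=(0,\infty)$, up to the normalizing constant. It is therefore not MPH.
\end{remark}

\section{Overlapping shocks}\label{sec:overlap}

The bivariate CDPH class is closed under independent sums \citep[Proposition 2.9]{BCPW}. This fails for $d\ge3$, in line with \citet{OC90b}. For independent geometric variables $Z,Z'$, the sum of $(Z,Z,0)$ and $(0,Z',Z')$ has, for $\sigma=(1,3,2)$, the property that $f_\sigma(s,0,t)>0$ exactly when $s=t$. This array has infinite rank, so $f_\sigma\notin\cR_3$.

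We therefore define a \emph{shock law} to be a finite mixture of laws of $\sum_{j=1}^kZ_j\bm v_j$, with $k\ge0$, independent $Z_j$ and non-zero $\bm v_j$. In the discrete case $Z_j$ is DPH and $\bm v_j\in\N^d$. In the continuous case $Z_j$ is PH and $\bm v_j\in[0,\infty)^d$.

The orderings of the coordinates must now be replaced by finer subdivisions. By a \emph{fan} we mean a finite family of cones $\bm B[0,\infty)^r$, where $\bm B$ is a $d\times r$ matrix of rank $r$, that is closed under taking faces and whose relative interiors partition $[0,\infty)^d$. It is \emph{unimodular} if its $d$-dimensional cones are given by integer matrices with determinant $\pm1$. Every subdivision of the orthant by finitely many linear hyperplanes can be refined to a fan, and to a unimodular one if the hyperplanes are rational \citep[Section 2.6]{Fulton}.

\begin{proposition}\label{prop:fan}
\leavevmode
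\begin{enumerate}
\item[\rm(a)] A pmf $f$ on $\N^d$ is a discrete shock law if and only if there is a unimodular fan such that, for each of its $d$-dimensional cones, $\bm s\mapsto f(\bm B\bm s)$ lies in $\cR_d$ and satisfies {\rm(D)}.
\item[\rm(b)] A law on $[0,\infty)^d$ is a continuous shock law if and only if there is a fan such that, for each of its non-zero cones, the restriction of the law to $\{\bm B\bm s:\bm s\in(0,\infty)^r\}$ has a density in $\bm s$ that lies in $\cR^c_r$ and satisfies {\rm(C)}.
\item[\rm(c)] A law has an $\mathrm{MPH}^*$ representation with triangular subintensity matrix if and only if the condition in {\rm(b)} holds with only real exponents.
\end{enumerate}
\end{proposition}

\begin{proof}
For sufficiency in (a) and (b), split the law over the relative interiors of the cones. In the discrete case, unimodularity shows that the lattice points of such a piece are the $\bm B\bm s$ with certain $s_j\ge1$ and the others zero, for some $d$-dimensional cone. By Propositions \ref{prop:disc} and \ref{prop:cont}, each piece is a finite positive combination of laws of $\bm B\bm Z$, where $\bm Z$ has independent DPH or PH coordinates.

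For necessity, we consider components $\bm b+\sum_{j\le k}Z_j\bm v_j$, with $\bm b\in\N^d$ in the discrete case and $\bm b=\bm0$ in the continuous case.

\emph{Reduction to linearly independent vectors.} As the $\bm v_j$ are non-negative and non-zero, a linear dependence takes the form $\sum_{i\in I}c_i\bm v_i=\sum_{i\in I'}c_i\bm v_i=:\bm w$. Here $I,I'$ are disjoint and non-empty, and the $c_i$ are positive, and integers in the discrete case. We may replace $\bm v_i$ by $c_i\bm v_i$ and so assume $c_i=1$. In continuous time this rescales $Z_i$. In discrete time we condition on the remainder of $Z_i$ modulo $c_i$ and move its contribution into $\bm b$; the quotient is DPH by \eqref{eq:scale}.

Put $S=\min_{I}Z_i$, so that $\sum_IZ_i\bm v_i=S\bm w+\sum_I(Z_i-S)\bm v_i$. Run the chains indexed by $I$ simultaneously, and condition on their joint state at the first termination. By the Markov property and the scaling \eqref{eq:scale}, the variables $S$ and $Z_i-S$ are then independent, each is phase-type or zero, and at least one $Z_i-S$ is zero. Do the same for $I'$ and merge the two multiples of $\bm w$. This gives a finite mixture of components with at most $k-1$ vectors. By induction, we may assume that the $\bm v_j$ are linearly independent in every component.

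\emph{Choice of the fan.} Complete the vectors of each component to a basis, rational in the discrete case, with dual linear forms $\ell_1,\dots,\ell_d$. Choose a fan refining all the hyperplanes $\ell_j=0$ of all components, and take it unimodular in the discrete case.

A discrete component has pmf $\prod_{j\le d}\mathbb P(Z_j=\ell_j(\bm n-\bm b))$, where $Z_j=0$ for $j>k$. Let $q$ be a common denominator of the coefficients of the forms. On a given cone, choose the sign for which $\pm q\ell_j(\bm B\bm s)=\sum_ie_is_i$ with $e_i\in\N$. The $j$-th factor is then $g(\sum_ie_is_i)$, where $g(t)=\mathbb P(qZ_j+q\ell_j(\bm b)=\pm t)$ for $t\in\N$. This sequence is finitely supported or a dilated and shifted DPH pmf, so it lies in $\cP$. Hence the factor has the form $\bm\alpha(\bm A^{e_1})^{s_1}\cdots(\bm A^{e_d})^{s_d}\bm\beta$ with non-negative parameters, and lies in $\cP_d$. So does the product of the factors.

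A continuous component is carried by the relative interior of the cone spanned by $\bm v_1,\dots,\bm v_k$. That set is a union of relative interiors of cones of the fan, and only those of dimension $k$ receive mass. On each of them the density is a multiple of $\prod_{j\le k}g_j(\ell_j(\bm B\bm s))$, where $g_j$ is the density of $Z_j$ and $\ell_j(\bm B\bm s)$ has non-negative coefficients. Factoring the matrix exponentials shows that this lies in $\cP_k^c$. Summing over the components and applying Propositions \ref{prop:disc} and \ref{prop:cont} proves (a) and (b).

\emph{The triangular case.} A triangular process has finitely many possible sequences of states, so its reward vector has a shock law with exponential $Z_j$. The two steps above keep all subintensity matrices triangular, so the resulting exponents are real. Conversely, for real exponents, Proposition \ref{prop:cont} and Theorem \ref{thm:OC} provide triangular representations of all the $Z_j$. Run these in succession with reward vectors $\bm v_j$, and mix over the components. The subintensity matrix remains triangular.
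\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that a multivariate law of the appropriate matrix form comes from a phase-type model with nested common shocks exactly when its leading terms are positive, in the sense of (D) or (C). Applied to the coordinates, the test describes mDPH and mPH. Applied to the spacings, it describes CDPH and MPH, and on finer cones it describes overlapping shocks.

Three questions remain open here. Our constructions give no useful bound on the smallest number of phases. Proposition \ref{prop:fan} does not say how to find the fan from the law. Finally, we have not characterized the full classes $\mathrm{MDPH}^*$ and $\mathrm{MPH}^*$, in which a chain may cycle through states with non-proportional rewards.

\end{document}
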